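# A Short Proof of the $O(\sqrt n\,L)$ Iteration Bound for Potential Reduction with Primal Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Freund's theorem that potential reduction with primal scaling solves a linear program in $O(\sqrt n\,L)$ iterations, with or without a line search, from any strictly feasible primal-dual pair of potential at most $O(\sqrt n\,L)$. The potential is

$$G(x,s)=q\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j),\qquad q=n+\sqrt n .$$

The usual proofs treat primal and dual steps by different calculations. For the dual step, they estimate the duality gap and the barrier terms separately and then balance the estimates. Here both steps are substitutions into one inequality. A dual step lowers $G$ because it replaces a vector of norm at least $1$ by a vector of norm at most $.22$. The algorithm and its constants are unchanged. The same substitutions give Freund's bound of $O(n^{\max\{t,1-t\}}L)$ iterations for $q=n+n^t$, $t\ge0$, with his choice of parameters and an initial potential at most $O(n^tL)$.

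**Key Words:** Linear program, potential reduction, primal scaling, iteration bound.

## 1. Introduction.

Karmarkar [6] introduced potential functions to linear programming. He used one to solve a problem with $n$ variables and bit-size $L$ in $O(nL)$ iterations. Gonzaga [5] obtained the same bound without projective transformations. Renegar [8] lowered the count to $O(\sqrt n\,L)$ with a method whose iterates must stay near the central trajectory.

Ye [14] and Freund [3] removed this restriction by working with the primal-dual potential of Tanabe [10] and Todd and Ye [12]. Their algorithms project the scaled gradient of the potential onto the null space of the scaled constraints. A long projection gives a primal step, and a short one gives a new dual solution. Either way the potential falls by a constant. Anstreicher [1] and Todd [11] survey these methods.

Most of the work in the analysis lies in the dual step, which takes three lemmas in [3]. The most compact treatment we know is that of Becker and Karrenbauer [2, Lemma 2], which follows Ye and the notes of Goemans [4]. It still bounds the old barrier term, the new barrier term and the new duality gap separately, and then balances the three bounds.

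This paper proves the main theorem of [3] without that decomposition. Put $\mu=x^Ts/q$. The scaled gradient $g$ has components $x_js_j/\mu-1$, so it is also the vector of relative deviations of the products $x_js_j$ from $\mu$. Its components sum to $q-n=\sqrt n$, and hence $\|g\|\ge1$. A dual step replaces $g$ by a deviation vector $w$ with $\|w\|\le.22$. We show that the resulting change in potential is at most $\Psi(w)-\Psi(g)$, where $\Psi$ is a function close to half the squared norm near the origin. The inequality that shows this is the one needed anyway for the primal step.

The ingredients are classical. The function $\Psi$ is the logarithmic barrier proximity measure (see Roos, Terlaky and Vial [9]), and Tone [13] has connected the barrier method with Ye's analysis. For $q=n$, the potential is known to equal, up to a constant, the minimum of this measure over the barrier parameter (see Nesterov [7, Lemma 3]). Our Lemma 3.1 is a counterpart for $q>n$. The use of $q=n+\sqrt n$ to force a gradient to have norm at least one goes back to Gonzaga [5]. Our contribution is the direct comparison of $\Psi(w)$ with $\Psi(g)$, and the resulting common proof for both steps.

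Section 2 fixes notation and Section 3 proves the inequality. Section 4 deduces the main theorem and compares the proof with earlier ones. Section 5 treats $q=n+n^t$, and Section 6 closes with some remarks. No proof below relies on a cited result.

## 2. Notation and Preliminaries.

We write $e$ for the vector of ones, $X$ for the diagonal matrix formed from $x$, and $\|\cdot\|$ for the Euclidean norm. The problem and its dual are

$$\text{LP:}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad \text{LD:}\quad \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}.$$

The matrix $A$ is $m\times n$ of rank $m$, and the data are integers of total bit-size $L$. We assume that $c$ is not in the row space of $A$, since otherwise every feasible $x$ is optimal.

Call $(x,s)$ an *interior pair* if $x>0$ is feasible for LP and $s>0$ is a feasible slack vector for LD. Its duality gap is $x^Ts$. An interior pair with gap at most $2^{-2L-1}$ can be rounded to an optimal solution (Proposition A.2). As in [3], solving LP means reaching a gap small enough for rounding, and arithmetic is exact.

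Fix $q>n$ and let

$$G(x,s)=q\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j).$$

**Proposition 2.1** (as in [3, 14]). *Let $0<\varepsilon<(x^0)^Ts^0$. An algorithm that starts at $(x^0,s^0)$, maintains an interior pair, and lowers $G$ by at least $\delta>0$ per iteration reaches $x^Ts\le\varepsilon$ within*

$$\left\lceil \frac{G(x^0,s^0)+(q-n)\ln(1/\varepsilon)}{\delta}\right\rceil \text{ iterations.}$$

*Proof.* Each $x_js_j$ is at most $x^Ts$. So after $k$ iterations, $(q-n)\ln(x^Ts)\le G(x,s)\le G(x^0,s^0)-k\delta$. ∎

For $u>-e$ define

$$\Psi(u)=\sum_{j=1}^n\bigl(u_j-\ln(1+u_j)\bigr).$$

Proposition A.1 gives a two-line proof of the standard estimate

$$\frac{\|u\|^2}{2(1+\|u\|)}\ \le\ \Psi(u)\ \le\ \frac{\|u\|^2}{2(1-\|u\|)},\tag{2.1}$$

in which the upper bound requires $\|u\|<1$. Both bounds increase with $\|u\|$.

## 3. One Inequality that Governs Both Primal and Dual Steps.

Given an interior pair $(x,s)$, set

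$$\mu=\frac{x^Ts}{q},\qquad g=\frac{Xs}{\mu}-e .$$

Thus $g=X\nabla_xG(x,s)$ is the scaled gradient. Since $e^Tg=q-n$, the Cauchy–Schwarz inequality gives

$$\|g\|\ge\frac{q-n}{\sqrt n}.\tag{3.1}$$

**Lemma 3.1 (Change in the Potential).** *Let $h,w>-e$ and $0<\nu\le\mu$, and put*

$$x^+=X(e+h),\qquad s^+=\nu X^{-1}(e+w).$$

*Then*

$$G(x^+,s^+)-G(x,s)\ \le\ w^Th+\Psi(h)+\Psi(w)-\Psi(g).$$

*Proof.* We have $x_j^+s_j^+=\nu(1+h_j)(1+w_j)$, $\;x_js_j=\mu(1+g_j)$ and $x^Ts=\mu q$. The left side therefore equals

$$(q-n)\ln\frac\nu\mu\;+\;q\ln\frac{(e+h)^T(e+w)}{q}\;-\;\sum_{j=1}^n\ln\frac{(1+h_j)(1+w_j)}{1+g_j}.$$

The first term is at most $0$. By $\ln z\le z-1$ and $q=n+e^Tg$, the second is at most

$$(e+h)^T(e+w)-q=w^Th+e^Th+e^Tw-e^Tg .$$

Adding the third term gives the stated bound. ∎

## 4. A Proof that the Algorithm Solves LP in $O(\sqrt n\,L)$ Iterations.

In this section $q=n+\sqrt n$, so $\|g\|\ge1$ by (3.1). Let $P$ be the orthogonal projection onto the null space of $AX$, and define

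$$d(\nu)=P\Bigl(\frac{Xs}{\nu}-e\Bigr)\quad(\nu>0),\qquad\quad d=d(\mu)=Pg .$$

**Proposition 4.1 (Primal Step).** *Suppose $\|d\|\ge.22$. Let $h=-\frac16\,d/\|d\|$ and $x^+=X(e+h)$. Then $(x^+,s)$ is an interior pair, and $G(x^+,s)\le G(x,s)-.02$.*

*Proof.* The pair is interior because $AXh=0$ and $\|h\|<1$. Take $w=g$ and $\nu=\mu$ in Lemma 3.1. By $g^Td=\|d\|^2$ and (2.1), the change in $G$ is at most

$$g^Th+\Psi(h)\ \le\ -\frac{.22}{6}+\frac1{60}\ =\ -.02 .\qquad ∎$$

**Proposition 4.2 (Dual Step).** *Suppose $0<\nu\le\mu$ and $\|d(\nu)\|\le.22$. Let $w=d(\nu)$ and $s^+=\nu X^{-1}(e+w)$. Then $(x,s^+)$ is an interior pair, and $G(x,s^+)\le G(x,s)-.2$.*

*Proof.* By the definition of $P$, we have $w=Xs/\nu-e-XA^Ty$ for some $y$. So $s^+=s-\nu A^Ty$ satisfies the dual equations, and $s^+>0$ because $\|w\|<1$. Take $h=0$ in Lemma 3.1. By $\|g\|\ge1$ and (2.1), the change in $G$ is at most

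$$\Psi(w)-\Psi(g)\ \le\ \frac{(.22)^2}{2(.78)}-\frac14\ <\ -.2 .\qquad ∎$$

These are the two steps of Algorithm 2 of [3], which we now restate. The variable called $\Delta$ there is our $q\nu$.

**Algorithm F.** The input is an interior pair $(x,s)=(x^0,s^0)$ and a tolerance $\varepsilon>0$.

*Step 0. Parameters.* Put $q=n+\sqrt n$, $\gamma=.22$ and $\alpha=1/6$.

*Step 1. Stopping test.* If $x^Ts\le\varepsilon$, stop.

*Step 2. Projection.* Compute $\mu$ and $d$. Go to Step 3 if $\|d\|\ge\gamma$, and to Step 4 otherwise.

*Step 3. Primal step.* Replace $x$ by $X(e-\alpha d/\|d\|)$ and return to Step 1.

*Step 4. Dual step.* Find the least $\nu\in(0,\mu)$ with $\|d(\nu)\|=\gamma$. Replace $s$ by $\nu X^{-1}(e+d(\nu))$ and return to Step 1.

The number $\nu$ in Step 4 exists by continuity. Indeed $\|d(\mu)\|<\gamma$, while $\|d(\nu)\|\to\infty$ as $\nu\to0$ because $PXs=PXc\ne0$.

By a *line search* we mean any rule that replaces the outcome of Step 3 or 4 by an interior pair of no greater potential.

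**Theorem 4.1 (Freund [3, Theorem 4.1]).** *From any interior pair $(x^0,s^0)$, with or without a line search, every iteration of Algorithm F lowers $G$ by at least $.02$. For $0<\varepsilon<(x^0)^Ts^0$, the algorithm stops within*

$$\Bigl\lceil 50\bigl(G(x^0,s^0)+\sqrt n\,\ln(1/\varepsilon)\bigr)\Bigr\rceil$$

*iterations. In particular, if $G(x^0,s^0)\le O(\sqrt n\,L)$, it solves LP in $O(\sqrt n\,L)$ iterations.*

*Proof.* By Propositions 4.1 and 4.2, Proposition 2.1 applies with $\delta=.02$. For the last assertion take $\varepsilon=2^{-2L-1}$. ∎

We now compare this proof with the earlier ones. The primal estimate is the usual one. For the dual step, both [3, Lemmas 4.2–4.4] and the shorter argument of [2, Lemma 2] begin a new calculation. After scaling $x$ to $e$, it has four parts:

(a) The old barrier term $\sum_j\ln s_j$ is bounded by the arithmetic-geometric mean inequality.

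(b) The new barrier term $\sum_j\ln s_j^+$ is compared with $n\ln(e^Ts^+/n)$.

(c) The ratio of the new gap to the old is bounded by $(n+\gamma\sqrt n)/q$.

(d) The logarithm of the gap ratio is linearized, and the resulting function of $n$ is shown to outweigh the loss in (b).

In the present proof, (a), (c) and (d) are replaced by the observation that $\|g\|\ge1$ implies $\Psi(g)\ge\frac14$. This uses the lower bound in (2.1), which comes from the same line as the upper bound that all these proofs need. Of (b) only that upper bound remains. The logarithm of the gap is linearized once, in Lemma 3.1, for both steps together. We never need to show that a dual step reduces the gap, and $n$ appears in neither of the final estimates.

## 5. On Other Values of $q$.

In Propositions 4.1 and 4.2, the value of $q$ entered only through $\|g\|\ge1$. For other values we use (3.1) instead. One argument then covers the ranges $t\ge\frac12$ and $t\le\frac12$, which have separate proofs in [3].

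**Theorem 5.1 (Freund [3, Theorem 5.1]).** *Let $t\ge0$ and $\theta=\min\{1,n^{t-1/2}\}$. Run Algorithm F from an interior pair, with or without a line search, using*

$$q=n+n^t,\qquad\gamma=.22\,\theta,\qquad\alpha=1-\frac1{\sqrt{1+2\gamma}} .$$

*Then every iteration lowers $G$ by at least $.02\,\theta^2$. If $G(x^0,s^0)\le O(n^tL)$, the algorithm solves LP in $O(n^{\max\{t,1-t\}}L)$ iterations.*

The statement in [3] leaves the condition on the starting pair implicit. The condition above is the one that its counting argument requires.

*Proof.* Since $\alpha,\gamma<1$, both steps produce interior pairs as before. We make the same two substitutions in Lemma 3.1.

Put $\sigma=\sqrt{1+2\gamma}\le1.2$, so that $\sigma-1=2\gamma/(\sigma+1)\ge.2\,\theta$. A primal step changes $G$ by at most

$$-\alpha\gamma+\frac{\alpha^2}{2(1-\alpha)}=-\frac{(\sigma-1)^2}{2}\le-.02\,\theta^2 .$$

By (3.1) we have $\|g\|\ge\theta$, so a dual step changes $G$ by at most

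$$\frac{\gamma^2}{2(1-\gamma)}-\frac{\theta^2}{2(1+\theta)}\le\Bigl(\frac{(.22)^2}{2(.78)}-\frac14\Bigr)\theta^2<-.2\,\theta^2 .$$

Proposition 2.1 now gives $O(n^t\theta^{-2}L)$ iterations, and $n^t\theta^{-2}=n^{\max\{t,1-t\}}$. ∎

**Remark 5.1.** The exponent is least at $t=\frac12$. This is the smallest $t$ for which (3.1) guarantees $\|g\|\ge1$ in every dimension.

## 6. Concluding Remarks.

*Other Dual Updates.* Proposition 4.2 holds for every $\nu\in(0,\mu]$ with $\|d(\nu)\|\le.22$. Theorem 4.1 therefore remains true if Step 4 simply takes $\nu=\mu$, which is the dual update of Ye [14].

*The Initial Potential.* Iteration bounds are often written with $G(x^0,s^0)-n\ln n$ in place of $G(x^0,s^0)$. The theorems of [3] do not need this refinement, but it also follows from (2.1). With $u=nXs/(x^Ts)-e$, we have

$$G(x,s)-n\ln n=(q-n)\ln(x^Ts)+\Psi(u)\ \ge\ (q-n)\ln(x^Ts),$$

and this can be used in the proof of Proposition 2.1.

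## Appendix

Both facts below are standard. The upper bound in the first goes back to Karmarkar [6], and the two-sided estimate is a weak form of the basic inequalities for self-concordant functions (see [7, (2.5)]).

**Proposition A.1.** *The lower bound in (2.1) holds for all $u>-e$, and the upper bound holds whenever $\|u\|<1$.*

*Proof.* We have

$$\Psi(u)=\sum_{j=1}^n u_j^2\int_0^1\frac{\tau\,d\tau}{1+\tau u_j},$$

and each denominator is positive and lies between $1-\|u\|$ and $1+\|u\|$. ∎

**Proposition A.2 (Rounding).** *From an interior pair with $x^Ts<2^{-2L}$, an optimal vertex of LP can be found with polynomially many arithmetic operations.*

*Proof.* While the columns of $A$ on the support of $x$ are dependent, move along a null vector of those columns, without raising the cost, until a coordinate vanishes. This is possible because LP is bounded below. After at most $n$ moves we reach a vertex whose cost exceeds the optimal value by less than $2^{-2L}$.

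By Cramer's rule, the cost of any vertex is a fraction whose denominator is a subdeterminant of $A$, of absolute value at most $2^L$. Distinct vertex costs thus differ by at least $2^{-2L}$, so the vertex found is optimal. ∎

The same argument, applied to the vertices of $\{\pi:A^T\pi\le c\}$, gives an optimal solution of LD.
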